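# Consensus of Linear Agents under Switching Directed Topology: Two Equivalence Classes and the Root Thresholds N/3 and N/2

Claude

*Autonomous unpublished manuscript*

**Abstract**— This study determines how the connectivity needed for consensus depends on the agent's dynamics. The network consists of $N$ identical stabilizable and detectable linear agents, and its directed topology switches with a known dwell time. The agents know $N$, their indices and the time, measure without noise, and use deterministic protocols. Consensus means convergence to a common uncontrolled motion, which must be the agents' own motion when they start from the same state. It is proved that there are only two nontrivial kinds of agents. Under every shift-invariant connectivity condition, marginally stable agents can reach a consensus exactly when single integrators can, and unstable agents can do so exactly when double integrators can. Whenever some distributed protocol succeeds, so does one that uses only the summed relative output. In particular, uniform joint quasi-strong connectivity suffices for arbitrarily unstable agents. Next, all timing assumptions other than the dwell time are removed, and it is only assumed that the links which recur forever form a digraph with at least $\rho$ roots. For $N\ge3$, marginally stable agents can then reach a consensus if and only if $\rho>N/3$. Unstable agents, which include all integrators of order two or more, can do so if and only if $\rho>N/2$. Three examples illustrate the results.

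**Index Terms**— Multi-agent systems, high-order integral agent, switching directed topology, persistent graph, consensus.

## I. Introduction

Whether a group of agents can reach a consensus depends on their dynamics and on how often their links appear. For single integrators, the standard linear protocol succeeds if the topology is uniformly jointly quasi-strongly connected, that is, if the union of the graphs over every window of some fixed length has a root [1]–[3]. Without the bound on the window, this protocol can fail even when the recurring links form a strongly connected graph [2]. The bound can be replaced by reciprocity of the links [2], [4], or by sufficiently slow growth of the windows [5].

For linear agents under joint connectivity, the known protocols also restrict the dynamics. Eigenvalues in the open right half-plane are excluded in [6], where controller states are exchanged. Marginally stable agents on undirected graphs are treated in [7]. Directed graphs are treated in [8] under an additional algebraic condition. The recent work [9] admits exponentially unstable agents with undirected links among the followers, provided the instability is below a bound determined by the switching graph.

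Cheng, Hou and Tan [10] took another route. A local feedback turns each high-order integrator into a single integrator followed by a stable filter, so that the first-order theory applies. They regard uniform joint quasi-strong connectivity as the mildest available condition, and they propose the "equivalence" between first-order and high-order networks for further study. Their feedback, however, changes the agent and brings the group to rest. Two questions therefore remain. Which agents need exactly the same connectivity as the single integrator? And how little connectivity does each agent need?

This paper gives the following answers for stabilizable and detectable agents, in the setting of Section II.

1. **There are two nontrivial equivalence classes** (Theorem 1). Under every shift-invariant connectivity condition, a marginally stable agent is equivalent to the single integrator, and an unstable agent is equivalent to the double integrator. The answer is the same whether the agents exchange everything they know or only sense one summed relative output.
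2. **Joint connectivity places no limit on instability** (Theorem 2). Every agent can reach a consensus under uniform joint quasi-strong connectivity, with changing roots and an unknown window length. The windows may even grow at any prescribed rate.
3. **Without windows, the number of roots decides** (Theorem 3). Suppose that $N\ge3$ and that only a lower bound $\rho$ on the number of roots of the graph of recurring links is known. The exact condition is $\rho>N/3$ for the first class and $\rho>N/2$ for the second. Thus the equivalence sought in [10] holds among all orders $m\ge2$, but fails between orders one and two.

The proofs use several earlier ideas. Eventual agreement on a bit is the stabilizing consensus problem of [11], which is characterized topologically in [12]. Lemma 5 adapts the MinMax algorithm of Charron-Bost and Moran [13]. The impossibility at $N/2$ is modeled on the two-process impossibility of Felber and Rincon Galeana [14], and that at $N/3$ extends the switching pattern of [2] to arbitrary protocols. Related indistinguishability arguments appear in [15]. Acknowledgment by quorums comes from [16], and quorum systems with a bounded number of disjoint members appear in [17]. Signalling through the plant is classical in decentralized control [18]. The main new ingredients are the reduction in Theorem 1 and the averaging rule of Lemma 6, which works below a majority.

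These are solvability results. The protocols use exact measurements and growing memory, and neither robustness to noise nor a uniform bound on the transient is claimed.

Section II formulates the problem. Section III constructs the protocol and proves the equivalence. Section IV derives the connectivity conditions. Section V gives examples, and Section VI concludes. Two proofs are placed in the appendices.

Throughout, $\mathcal V=\{1,\dots,N\}$, $\mathbf e_j$ is the $j$th unit vector of $\mathbb R^N$, and $\|\cdot\|$ is the Euclidean norm or its induced norm.

## II. Problem Formulation and Preliminaries

A *topology* $\alpha$ is a family of weights $\alpha_{ij}(t)\ge0$, $i,j\in\mathcal V$, $t\ge0$, with $\alpha_{ii}=0$. The edge from $j$ to $i$ is present at time $t$ if $\alpha_{ij}(t)>0$. A *root* of a digraph is a node with a directed path to every other node. A digraph with a root is *quasi-strongly connected*.

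**Assumption 1.** Every topology is piecewise constant and right-continuous, and its switching instants are at least $\tau>0$ apart.

**Definition 1.** A *connectivity condition* is a set $\mathcal C$ of topologies, with common $N$ and $\tau$, which is closed under the shift $\alpha(\cdot)\mapsto\alpha(\cdot+\tau)$.

An edge is *persistent* if it is present at arbitrarily large times. The persistent edges form the *persistent graph*, whose set of roots is denoted by $\mathcal R(\alpha)$. After some time $t^*$ only persistent edges occur, and no edge enters $\mathcal R(\alpha)$ from outside.

The $i$th agent and its summed relative output are

$$
\dot x_i=Ax_i+Bu_i,\qquad \zeta_i(t)=\sum_{j}\alpha_{ij}(t)\,C\big(x_j(t)-x_i(t)\big),\qquad x_i\in\mathbb R^m. \tag{1}
$$

**Assumption 2.** $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $A$ is not Hurwitz.

If $A$ is Hurwitz, the zero input solves the problem. The agent is called *marginally stable* if $e^{At}$ is bounded on $t\ge0$, and *unstable* otherwise. Every integrator of order $m\ge2$ is unstable.

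To cover all deterministic protocols, the information that can reach an agent is described next. Write $(j,s)\leadsto(i,t)$ if $s\le t$ and either $j=i$, or there are agents $j=j_0,\dots,j_p=i$ and times $s\le s_1\le\dots\le s_p\le t$ such that the edge from $j_{l-1}$ to $j_l$ is present at $s_l$. This relation is transitive. If the persistent graph has a path from $j$ to $i$, then for each $s$ one has $(j,s)\leadsto(i,t)$ for all large $t$.

The *view* of agent $i$ at time $t$ consists of $i$, $t$, the rows $\alpha_{j\cdot}(s)$ indexed by the pairs $(j,s)\leadsto(i,t)$, and the initial data of the agents $j$ with $(j,0)\leadsto(i,t)$. A path traced backward from $(i,t)$ inspects only rows in the view. Hence:

- **(V1)** If $(j,s)\leadsto(i,t)$, the view of $i$ at $t$ determines the view of $j$ at $s$.
- **(V2)** Changing rows or initial data outside a view does not change that view.

**Definition 2.** A *distributed protocol* on $\mathcal C$ gives $u_i(t)$ as a function of the view of $i$ at $t$, the initial data being the states $x_j(0)$. The resulting inputs must be locally integrable. The protocol is a *relative-output protocol* if $u_i(t)$ is a function of $i$, $t$ and $\zeta_i|_{[0,t)}$ only.

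A protocol may depend on $(A,B,C)$ and on $\mathcal C$. By (V1), the view determines $x_i(t)$. Distributed protocols allow absolute state measurements and unlimited instantaneous communication along the present edges. An agent is not told who is currently receiving from it.

**Definition 3.** A protocol *reaches a consensus* on $\mathcal C$ if the following hold for every $\alpha\in\mathcal C$.

- **(C1)** For all initial states there is $x^*$ such that $x_i(t)-e^{At}x^*\to0$ for all $i$.
- **(C2)** If all agents start from the same state $x^0$, then $x_i(t)-e^{At}x^0\to0$ for all $i$.

**Remark 1.** Condition (C1) is synchronization to an open-loop solution, as in [6]. Condition (C2) excludes the trivial solution in which every agent stabilizes itself. It is no restriction for protocols that use only differences of states: subtracting the input generated from zero initial states preserves (C1) and gives (C2).

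The consensus problem will be compared with two problems that involve no dynamics.

**Definition 4.** Let the initial data be bits $b_j\in\{0,1\}$. An *agreement rule* on $\mathcal C$ gives a real output $\beta_i(t)$ as a function of the view, with the following property. For all $\alpha\in\mathcal C$ and all bits, the outputs converge to a common limit, and this limit is $b$ if all bits equal $b$. The rule is *exact* if its outputs take only the values $0$ and $1$.

The outputs of an exact rule are therefore eventually constant.

**Lemma 1.** If $\mathcal C$ has an agreement rule, then it has one whose outputs lie in $[0,1]$ and equal $b$ whenever all bits in the view equal $b$. The same holds for exact rules. Moreover, $\mathcal R(\alpha)\neq\emptyset$ for all $\alpha\in\mathcal C$.

*Proof.* Clip the output to $[0,1]$, and replace it by $b$ while all bits in the view equal $b$. If this replacement lasts forever, the original output tends to $b$ by (V2). So no clipped limit is changed.

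If $\mathcal R(\alpha)=\emptyset$, there are two disjoint nonempty sets which no persistent edge enters. Shift $\alpha$ beyond $t^*$ and give these sets the bits $0$ and $1$, respectively. Their outputs remain $0$ and $1$, a contradiction. ∎

All rules below are normalized as in Lemma 1.

## III. Consensus Protocol and Equivalence Analysis

### A. Relative-Output Based Protocol

Choose $K$ such that $F=A+BK$ is Hurwitz, and let $H(s)=C(sI-F)^{-1}B$. If $H$ vanished identically, $C$ would vanish on the controllable subspace of $(A,B)$. By stabilizability, that subspace contains all modes with nonnegative real part, contrary to Assumption 2. Hence there are a vector $\nu$ and a number $s_0>\max\{\|A\|,\|F\|\}$ such that $H(-s)\nu\ne0$ for all $s\ge s_0$.

Put $s_{i,l}=s_0+i+lN$ for $i\in\mathcal V$ and $l=0,1,\dots$. These numbers are distinct. Let $h=\tau/(N+1)$, and call $[rh,(r+1)h)$ the $r$th *round*. During this round, agent $i$ applies

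$$
\begin{aligned}
u_i(t)&=K\big(\eta_i(t)-e^{At}d_i[r]\big)+p_i(t),\\
p_i(t)&=\nu\sum_{l\ge0}2^{-r-l}\tanh\big(\mu_{i,l}[r]\big)\,e^{-s_{i,l}(t-rh)},\\
\dot\eta_i&=A\eta_i+Bu_i,\qquad \eta_i(0)=0 .
\end{aligned}\tag{2}
$$

Thus $x_i(t)=e^{At}x_i(0)+\eta_i(t)$. The vector $d_i[r]$ is the intended correction of the initial state. The *message* $\mu_i[r]$ is a finitely supported real sequence with $\mu_{i,0}[r]=1$. Both are chosen at time $rh$. The probing signal satisfies $\|p_i(t)\|\le2^{1-r}\|\nu\|$.

Let $\Pi$ be the orthogonal projection whose kernel is the unobservable subspace of $(A,C)$, and put

$$
\chi_j(s)=\sum_p\alpha_{jp}(s)\,\Pi\big(x_p(0)-x_j(0)\big).
$$

For $t\ge\tau$, the *record* $\mathcal D_i(t)$ is the family of pairs $(\alpha_{j\cdot}(s),\chi_j(s))$ indexed by $(j,s)\leadsto(i,t)$ with $s\ge\tau$.

**Lemma 2.** The messages can be chosen so that, whatever corrections the agents use, $\zeta_i|_{[0,rh)}$ and the agent's own past actions determine $\mathcal D_i(rh-\tau)$ whenever $rh\ge2\tau$.

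*Proof.* See Appendix A. ∎

### B. Selection of the Common Motion

An agent can steer only toward a motion whose offset from its own it knows. Define

$$
\begin{aligned}
L_j(s)&=\textstyle\sum_p\alpha_{jp}(s)(\mathbf e_p-\mathbf e_j),\\
W_i(t)&=\operatorname{span}\{L_j(s):(j,s)\leadsto(i,t),\ s\ge\tau\},\\
S_i(t)&=\{\ell\in\mathcal V:\mathbf e_\ell-\mathbf e_i\in W_i(t)\}.
\end{aligned}
$$

The linear map $\mathbf e_p\mapsto\Pi x_p(0)$ sends $L_j(s)$ to $\chi_j(s)$. Therefore $\mathcal D_i(t)$ determines $\Pi(x_\ell(0)-x_i(0))$ for every $\ell\in S_i(t)$.

**Lemma 3.** If $\mathcal R(\alpha)\ne\emptyset$, there is a nonempty set $S$ such that, for all large $t$, $S_i(t)\supseteq S$ for every agent $i$ and $S_i(t)=S$ for every $i\in\mathcal R(\alpha)$.

*Proof.* The subspaces $W_i(t)$ increase with $t$, so they are eventually equal to some $W_i$. Fix $j\in\mathcal R(\alpha)$. Then $W_j\subseteq W_i$ for all $i$, with equality if $i\in\mathcal R(\alpha)$.

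Let $P$ consist of $i$ and all agents with a persistent path to $i$, and let $f\in\mathbb R^N$ be orthogonal to $W_i$. For $p\in P$ and $s>\max\{t^*,\tau\}$, all neighbors of $p$ lie in $P$ and

$$
\sum_q\alpha_{pq}(s)(f_q-f_p)=0 .
$$

If $p$ maximizes $f$ on $P$, then so does every persistent in-neighbor of $p$. Following a path backward to $j$ shows that $f_j$ is the maximum. Likewise, $f_j$ is the minimum. Hence $f_j=f_i$ for every such $f$, which means that $\mathbf e_j-\mathbf e_i\in W_i$.

The set $S=\{\ell:\mathbf e_\ell-\mathbf e_j\in W_j\}$ contains $j$ and has the stated properties. ∎

No agent knows whether it is a root, or when $S_i(t)$ has stopped growing. The next lemma overcomes both difficulties by restarting the agreement rule at every multiple of $\tau$.

**Lemma 4.** Suppose that $\mathcal C$ has an agreement rule. Then there are functions $\hat d_i(t)$ of the records $\mathcal D_i(t)$ such that, for every $\alpha\in\mathcal C$,

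$$
\hat d_i(t)\to d_i^*:=\Pi\big(x^*-x_i(0)\big),\qquad i\in\mathcal V,
$$

where $x^*$ is a convex combination of the initial states. If the rule is exact, then $\hat d_i(t)=d_i^*$ for all large $t$.

*Proof.* For $\ell\in\mathcal V$ and $k\ge1$, run the rule on $\alpha(\cdot+k\tau)\in\mathcal C$, giving agent $j$ the bit $1$ if and only if $\ell\in S_j(k\tau)$. Let $\beta_i^{\ell,k}(t)$ be the output at the original time $t\ge k\tau$, and set it to $1$ for $t<k\tau$. By transitivity of $\leadsto$, it is a function of $\mathcal D_i(t)$.

Choose $k_0$ such that $k_0\tau>t^*$ and the conclusion of Lemma 3 holds from time $k_0\tau$ on. Let $k\ge k_0$.

- If $\ell\in S$, all bits are $1$. Hence $\beta_i^{\ell,k}(t)=1$ for all $i$ and $t$.
- If $\ell\notin S$, the roots see only the bits of roots, which are $0$. Hence the common limit is $0$.

Now put $\gamma_i^{\ell,k}(t)=\min_{k'\ge k}\beta_i^{\ell,k'}(t)$ for all $k\ge1$. For $\ell\notin S$ this tends to $0$. For $\ell\in S$ only the finitely many indices $k'<k_0$ matter. So in both cases the limit exists and does not depend on $i$.

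Enumerate the pairs $(\ell,k)$ in a fixed order as $(\ell_n,k_n)$, $n\ge1$, and write $\gamma_i^n=\gamma_i^{\ell_n,k_n}$. Define

$$
\pi_i^n=\gamma_i^n\prod_{n'<n}(1-\gamma_i^{n'}),\qquad
\hat d_i(t)=\sum_{n:\ \ell_n\in S_i(t)}\pi_i^n(t)\,\Pi\big(x_{\ell_n}(0)-x_i(0)\big).
$$

Since $S\ne\emptyset$, there is $n_0$ with $\gamma_i^{n_0}\equiv1$ for all $i$. The weights $\pi_i^n$ therefore vanish for $n>n_0$ and sum to one. They converge to limits $\pi^n$ independent of $i$, and $\pi^n=0$ unless $\ell_n\in S$. As $S\subseteq S_i(t)$ for large $t$, the claim holds with $x^*=\sum_n\pi^nx_{\ell_n}(0)$.

For an exact rule, the finitely many relevant weights are eventually constant. ∎

### C. The Two Equivalence Classes

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\mathcal C$ be a connectivity condition. The following statements are equivalent.

- (a) Some distributed protocol reaches a consensus on $\mathcal C$.
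- (b) Some relative-output protocol reaches a consensus on $\mathcal C$, with $u_i(t)\to0$ and with $x^*$ in the convex hull of the initial states.
- (c) $\mathcal C$ has an agreement rule if the agent is marginally stable, and an exact agreement rule if the agent is unstable.

Consequently, marginally stable agents can reach a consensus on $\mathcal C$ if and only if single integrators can. Unstable agents can do so if and only if double integrators can.

*Proof.* Clearly (b) implies (a).

*(c) implies (b).* Use (2) with the messages of Lemma 2. Take $d_i[r]=\hat d_i(rh-\tau)$ for $rh\ge2\tau$, and $d_i[r]=0$ before that. The input in round $r$ is then determined by $\zeta_i|_{[0,rh)}$. Induction over the rounds and (V1) show that the closed loop is well defined and that the input is a function of the view.

The error $\tilde\eta_i=\eta_i-e^{At}d_i^*$ satisfies

$$
\dot{\tilde\eta}_i=F\tilde\eta_i+BKe^{At}\big(d_i^*-d_i[r]\big)+Bp_i .
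$$

By Lemma 4, $e^{At}(d_i^*-d_i[r])$ tends to zero for a marginally stable agent, and it is eventually zero for an unstable agent. Hence $\tilde\eta_i\to0$ and $u_i\to0$. By detectability,

$$
x_i(t)-e^{At}x^*=\tilde\eta_i(t)+e^{At}(I-\Pi)\big(x_i(0)-x^*\big)\to0 .
$$

This is (C1). Condition (C2) holds because $x^*$ is a convex combination of the initial states.

*(a) implies (c).* Choose an eigenvalue $\lambda$ and a complex row vector $q$ with $qA=\lambda q$, as follows.

- If the agent is marginally stable, take $\operatorname{Re}\lambda=0$ and put $\phi(t)=\operatorname{Re}(e^{-\lambda t}q)$.
- If some eigenvalue has a positive real part, take such a $\lambda$ and use the same formula.
- Otherwise, there is a nontrivial Jordan block with $\operatorname{Re}\lambda=0$. Take $q,q'$ with $q'A=\lambda q'+q$, and put $\phi(t)=\operatorname{Re}(e^{-\lambda t}q')/t$.

After scaling, $\psi=\operatorname{Re}q\neq0$. Choose a real $v$ with $\psi v=1$. Given bits $b_j$, run the protocol from $x_j(0)=b_jv$. For $t\ge1$, the number $o_i(t)=\phi(t)x_i(t)$ is a function of the view. Outputs before time $1$ are immaterial.

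In the first case, (C1) gives $o_i(t)\to\psi x^*$. By (C2), this limit is $b$ when all bits equal $b$. So $o_i$ is an agreement rule.

In the other two cases, (C1) gives the stronger estimate

$$
o_i(t)=\psi x^*+O(1/t),
$$

where the third case uses $q'e^{At}=e^{\lambda t}(q'+tq)$. Output $1$ if $o_i(t)>\tfrac12+t^{-1/2}$, and $0$ otherwise. All outputs are eventually $1$ if $\psi x^*>\tfrac12$, and eventually $0$ if $\psi x^*\le\tfrac12$. Together with (C2), this gives an exact agreement rule. ∎

**Remark 2.** The local feedback of [10] replaces the integrator chain by a matrix with one zero eigenvalue and all others in the open left half-plane. In terms of Theorem 1, it moves the agent from the second class to the first.

## IV. Connectivity Conditions

### A. Jointly Quasi-Strongly Connected Topologies

The following lemma is the MinMax principle of [13], stated for views.

**Lemma 5.** Suppose that there are functions $\delta_i(t)\in[0,t]$ of the views with the following properties for all $\alpha\in\mathcal C$ and all $i$:

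- $\delta_i(t)\to\infty$;
- for every large $t$, some $j\in\mathcal R(\alpha)$ satisfies $(j,\delta_i(t))\leadsto(i,t)$.

Then $\mathcal C$ has an exact agreement rule.

*Proof.* Let $c_j(s)$ be the smallest bit in the view of $j$ at $s$. It is nonincreasing, hence eventually equal to some $c_j$. Every root reaches every agent, so all roots have the same value $c^*$, and $c_j\le c^*$ for all $j$. Therefore

$$
\beta_i(t)=\max\{c_j(\delta_i(t)):(j,\delta_i(t))\leadsto(i,t)\}
$$

is eventually $c^*$, which is one of the initial bits. ∎

Let $\varphi$ be a nondecreasing function with $\varphi(t)\ge t$. Let $\mathcal C_\varphi$ consist of the topologies for which there is $T\ge0$ such that the union graph over $[t,\varphi(t+T))$ is quasi-strongly connected for all $t\ge0$. This is a connectivity condition. For $\varphi(t)=t$, it consists of all uniformly jointly quasi-strongly connected topologies, with any window length.

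**Theorem 2.** Let Assumptions 1 and 2 hold. For every such $\varphi$, some relative-output protocol reaches a consensus on $\mathcal C_\varphi$.

*Proof.* Put $\theta(t)=\varphi(2t)$, and write $\theta^l$ for its $l$th iterate. Let $\delta(t)$ be the largest integer $d\ge0$ with $\theta^N(d)\le t$, or $0$ if there is none. Then $\delta(t)\to\infty$.

Fix $i$, and take $t$ so large that $\delta(t)>\max\{T,t^*\}$. Put $t_l=\theta^l(\delta(t))$ and $P_l=\{j:(j,t_l)\leadsto(i,t)\}$. The $N+1$ nonempty sets $P_0\supseteq\dots\supseteq P_N$ cannot all differ, so $P_l=P_{l+1}$ for some $l$. Then no edge enters $P_l$ during $[t_l,t_{l+1})$.

The union graph over this interval has a root, which must lie in $P_l\subseteq P_0$. All edges of this graph are persistent, so this root belongs to $\mathcal R(\alpha)$. Lemma 5 and Theorem 1 complete the proof. ∎

### B. Topologies without Connectivity Windows

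Let $\mathcal Q$ be a nonempty family of nonempty subsets of $\mathcal V$, called *quorums*, and put

$$
\mathcal C(\mathcal Q)=\{\alpha:\ \mathcal R(\alpha)\text{ contains a quorum}\}.
$$

This connectivity condition allows every link to be absent for arbitrarily long periods.

The following averaging rule operates at the times $k\tau$, called *steps*. Each agent creates a sequence of *entries*, each carrying its author, its step of creation and a real value. Each agent also keeps a store of entries and acknowledgments. At step $0$, agent $i$ creates and acknowledges an entry with value $b_i$. At step $k\ge1$ it acts as follows.

1. It adds to its store the stores which its neighbors at time $k\tau$ had at the end of step $k-1$. It then adds its own acknowledgment of every entry in the store.
2. Its latest entry is *confirmed* if the store contains acknowledgments of that entry by all members of some quorum. In that case, the agent creates and acknowledges a new entry.

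The *parents* of the new entry are the latest stored entries of the individual authors, omitting those which agent $i$ has already used as parents. The preceding entry of $i$ is always a parent. The value of the new entry is the arithmetic mean of the values of its parents. The agent outputs the value of a most recently created entry in its store, with ties broken by index.

**Lemma 6.** If no three quorums are pairwise disjoint, this is an agreement rule on $\mathcal C(\mathcal Q)$.

*Proof.* See Appendix B. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $N\ge3$.

- (i) For a marginally stable agent, some distributed protocol reaches a consensus on $\mathcal C(\mathcal Q)$ if and only if no three quorums are pairwise disjoint.
- (ii) For an unstable agent, some distributed protocol reaches a consensus on $\mathcal C(\mathcal Q)$ if and only if no two quorums are disjoint.

In particular, for an integer $1\le\rho\le N$, the condition $|\mathcal R(\alpha)|\ge\rho$ suffices in case (i) exactly when $\rho>N/3$, and in case (ii) exactly when $\rho>N/2$.

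The positive statements hold with relative-output protocols. The negative statements hold even for weights in $\{0,1\}$, and even if (C1) is weakened to $x_i-x_j\to0$. In case (ii), if two quorums are disjoint, every protocol satisfying (C2) produces unbounded disagreement for some topology in $\mathcal C(\mathcal Q)$ and some initial states.

*Proof.* *Sufficiency.* Part (i) follows from Lemma 6 and Theorem 1.

For (ii), let $\delta_i(t)$ be the largest integer $d\in[0,t]$ such that $\{j:(j,d)\leadsto(i,t)\}$ contains a quorum, or $0$ if there is none. Since $\mathcal R(\alpha)$ contains a quorum, $\delta_i(t)\to\infty$. Since any two quorums meet, every quorum contains a root. Lemma 5 and Theorem 1 apply.

The topologies in the rest of the proof have unit weights and are built from slots of length $\tau$. A finite sequence of slots is called a *word*.

*Necessity in (ii).* Partition $\mathcal V$ into sets $\mathcal V_1,\mathcal V_2$, each containing a quorum, with $|\mathcal V_2|\ge2$. Choose $p\in\mathcal V_1$ and distinct $q,q'\in\mathcal V_2$. For $a,b\in\{0,1\}$, let the block $\mathsf B_{ab}$ consist of three slots:

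- the first has only the edge from $p$ to $q'$ if $a=1$, and is empty otherwise;
- the second has only the edge from $q$ to $p$ if $b=1$, and is empty otherwise;
- the third is complete inside each of $\mathcal V_1$ and $\mathcal V_2$, with no edge between them.

Every sequence with infinitely many blocks other than $\mathsf B_{00}$ belongs to $\mathcal C(\mathcal Q)$.

Start $\mathcal V_1$ at a vector $v$ for which $e^{At}v$ is unbounded, and start $\mathcal V_2$ at $0$. For a word $w$ made of blocks, let $z_1^w$ be the trajectory of $p$ under $w\mathsf B_{10}\mathsf B_{10}\cdots$. Let $z_2^w$ be the trajectory of $q$ under $w\mathsf B_{01}\mathsf B_{01}\cdots$, and put $\Delta^w=z_1^w-z_2^w$. Under any admissible topology beginning with $w$, one has $x_p-x_q=\Delta^w$ until the end of $w$. By (V2) and (C2), $\Delta^\emptyset(t)-e^{At}v\to0$, so $\Delta^\emptyset$ is unbounded.

In $\mathsf B_{11}$, neither sender has heard of the other transmission when it sends. Hence (V2) gives

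$$
z_1^{w\mathsf B_{10}}=z_1^w,\quad z_2^{w\mathsf B_{01}}=z_2^w,\quad
z_1^{w\mathsf B_{11}}=z_1^{w\mathsf B_{01}},\quad z_2^{w\mathsf B_{11}}=z_2^{w\mathsf B_{10}},
$$

and also $\Delta^{w\mathsf B_{00}}=\Delta^w$. It follows that

$$
\Delta^w=\Delta^{w\mathsf B_{10}}-\Delta^{w\mathsf B_{11}}+\Delta^{w\mathsf B_{01}}. \tag{3}
$$

If $\Delta^w$ is unbounded, so is one of the three terms on the right. At stage $n$, append the corresponding block. Then append copies of $\mathsf B_{00}$ until a time with $\|\Delta(t)\|>n$ has been passed. The resulting infinite sequence belongs to $\mathcal C(\mathcal Q)$, and $x_p-x_q$ is unbounded under it.

*Necessity in (i).* Partition $\mathcal V$ into three groups $\mathcal V_1,\mathcal V_2,\mathcal V_3$, each containing a quorum, and fix one agent in each. Let $\mathcal G_0$ be complete inside each group, with no edge between groups. Let $\mathcal G_{ab}$ have in addition all edges from $\mathcal V_a$ to $\mathcal V_b$.

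Suppose that a protocol satisfies (C2) and makes all differences $x_i-x_j$ tend to zero. Start $\mathcal V_1$ at a vector $v$ with $\limsup_t\|e^{At}v\|\ge3$, and start the other agents at $0$.

For a word $w$, let $z_a^w$ be the trajectory of the chosen agent of $\mathcal V_a$ when $w$ is followed forever by $\mathcal G_0$ together with all edges leaving $\mathcal V_a$. By (V2), appending $\mathcal G_0$ changes none of the three trajectories, and appending $\mathcal G_{ab}$ can change only $z_b$. Put

$$
D(z,z')=\limsup_{t\to\infty}\|z(t)-z'(t)\|\in[0,\infty].
$$

This satisfies the triangle inequality. By (V2) and (C2), $D(z_1^\emptyset,z_3^\emptyset)\ge3$.

*Claim.* For every word $w$, all $a\ne b$ and every $\epsilon>0$, the word $w$ has an extension $w'$ by slots $\mathcal G_0$ and $\mathcal G_{ab}$, with at least one of the latter, such that $D(z_a^{w'},z_b^{w'})\le\epsilon$.

Suppose not. Repeatedly append one slot $\mathcal G_{ab}$, followed by slots $\mathcal G_0$ until the two chosen agents have again been more than $\epsilon$ apart. After $w$, also keep all edges from $\mathcal V_a$ to the third group present. This does not affect the views in $\mathcal V_a\cup\mathcal V_b$. The resulting topology satisfies $\mathcal R(\alpha)\supseteq\mathcal V_a$, but the difference of the two agents does not tend to zero. This contradiction proves the claim.

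Apply the claim cyclically to $(a,b)=(1,2),(2,1),(3,2),(2,3)$, with tolerances whose total sum is at most $1$. In each cycle, $z_1$ moves in the distance $D$ by at most the sum of the first two tolerances, and $z_3$ by at most the sum of the last two. Thus $D(z_1,z_3)\ge2$ after every cycle. After each cycle, append slots $\mathcal G_0$ until the chosen agents of $\mathcal V_1$ and $\mathcal V_3$ have again been more than $1$ apart.

The resulting persistent graph is strongly connected, so the topology belongs to $\mathcal C(\mathcal Q)$. The disagreement does not tend to zero, a contradiction.

Finally, if the quorums are all sets of $\rho$ agents, then $k$ pairwise disjoint quorums exist exactly when $k\rho\le N$. ∎

**Remark 3.** The separation persists on topologies where the standard linear first-order protocol converges. For that protocol, the transition matrix of each of $\mathsf B_{10}$, $\mathsf B_{01}$ and $\mathsf B_{11}$ is stochastic and has a positive column. Each of these blocks therefore contracts the spread by a fixed factor, and $\mathsf B_{00}$ does not increase it. So the standard protocol converges on every topology used in the proof of necessity in (ii).

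**Remark 4.** For $N\ge3$, no single mildest connectivity condition exists. For each $j$, every agent can reach a consensus under the condition $j\in\mathcal R(\alpha)$. On the union of three of these conditions, even single integrators cannot.

## V. Illustrative Examples

### A. Example One

The five flexible-joint robots of [10] become fourth-order integrators after feedback linearization. If only a lower bound on the number of persistent roots is known, Theorem 3 requires three roots. With the local gain $(0,-1,-3,-3)$ used in [10], the characteristic polynomial becomes $s(s+1)^3$. Two roots then suffice for the resulting stationary consensus, and one does not.

### B. Example Two

The altitude model of the four aircraft in [10] is controllable and observable, with a double eigenvalue at $-2$ and a Jordan block of size two at $0$. Three persistent roots suffice to reach a common altitude and climb rate from the summed relative altitude alone. If only two are guaranteed, every protocol satisfying (C2) lets the disagreement become unbounded under some admissible topology. Four harmonic oscillators with force input and position output need only two roots.

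### C. Example Three

Consider three agents $\dot x_i=ax_i+u_i$ with $a\ge0$ and $C=1$. By Theorem 2, for each $a$ one protocol works under all uniformly jointly quasi-strongly connected topologies with dwell time $\tau$, however long their windows are. If it is only known that agent 1 or agent 2 is a persistent root, Theorem 3 shows that consensus can be reached for $a=0$ and for no $a>0$.

## VI. Conclusion

For stabilizable and detectable linear agents with indices, a common clock, exact measurements and a known dwell time, the connectivity needed for consensus depends only on whether the free motion decays, stays bounded or is unbounded. In the last two cases the agent is equivalent to the single integrator and to the double integrator, respectively. Uniform joint quasi-strong connectivity suffices for both classes. When only a lower bound on the number of persistent roots is known and $N\ge3$, the two classes need more than one third and more than one half of the agents to be roots. Whether these thresholds persist for anonymous agents or under measurement noise is not settled here.

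## Appendix A: Proof of Lemma 2

The *log* of agent $j$ is the function $s\mapsto(\alpha_{j\cdot}(s),\chi_j(s))$. It is constant between switching instants, so its restriction to a bounded interval is described by finitely many numbers. Let $\mu_i[r]$ list, in a fixed self-delimiting format:

- $\eta_i(rh)$ and $d_i[r]$;
- the agent's own log on $[0,rh)$;
- the longest copy that it holds of each other log.

The first step shows, by induction on $r$, that the agent has these data.

*Step 1: decoding.* Let $s$ belong to round $r$. On a short interval $[s,s+\epsilon)$ inside the round, the weights are constant. There, $\zeta_i$ is a finite sum of exponentials with polynomial coefficients. Its exponents are eigenvalues of $A$ or $F$, or numbers $-s_{j,l}$. Such a representation is uniquely determined by the values on an interval.

For $j\ne i$, the coefficient of $e^{-s_{j,l}(t-rh)}$ is

$$
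\alpha_{ij}(s)\,2^{-r-l}\tanh\big(\mu_{j,l}[r]\big)\,H(-s_{j,l})\nu .
$$

The term $l=0$ gives $\alpha_{ij}(s)$. If this weight is positive, the other terms give $\mu_j[r]$, and hence $\eta_j$ throughout the round. Agent $i$ can therefore form

$$
\zeta_i(t)-\sum_j\alpha_{ij}(s)\,C\big(\eta_j(t)-\eta_i(t)\big)=Ce^{At}\chi_i(s),\qquad t\in[s,s+\epsilon).
$$

This function determines $\chi_i(s)$, which is orthogonal to the unobservable subspace. Thus, at the end of a round, each agent knows its own log up to that time and the messages of all agents that were its neighbors during the round.

*Step 2: forwarding.* Let $t=rh-\tau$, and let $(j,s)\leadsto(i,t)$ with $s\ge\tau$. Every maximal interval of constancy of the topology that contains a time $\ge\tau$ has length at least $\tau=(N+1)h$. Its first $\tau$ time units therefore contain $N$ complete rounds. Number these rounds $1,\dots,N$.

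Let $[t',t'')$ be the interval of constancy containing $s$. After its round $1$, the log held by $j$ extends beyond $t'$. Choose a path for $(j,s)\leadsto(i,t)$ without repeated agents, so that it has at most $N-1$ edges. Its $l$th edge carries a message in round $l+1$ of the interval of constancy containing $s_l$. These rounds occur in increasing order, and the last ends by time $t+\tau$. Hence, at time $rh$, agent $i$ holds a copy of the log of $j$ that extends beyond $t'$.

*Step 3: reconstruction.* Agent $i$ continues each copy by its last value, and sets missing logs to zero. The continued log of $j$ is correct on $[0,t'')$, and in particular at $s$. So the continued logs are correct at all pairs $(j,s)\leadsto(i,t)$ with $s\ge\tau$.

Tracing paths backward from $(i,t)$ down to time $\tau$ inspects only these pairs. The record computed from the continued logs is therefore $\mathcal D_i(t)$. ∎

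## Appendix B: Proof of Lemma 6

The state of the rule at step $k$ is a function of the view at time $k\tau$. All values lie in the convex hull of the bits.

By Assumption 1, each persistent edge is present at infinitely many steps. Since $\mathcal R(\alpha)$ contains a quorum, every entry of a root reaches that quorum, and the acknowledgments return. So each root creates infinitely many entries, and each of them eventually reaches every agent. It therefore suffices to prove that the values of all entries, listed in order of creation, converge.

An agent *knows* the entries in its store. Ancestors and descendants refer to the parent relation, and every entry counts as its own ancestor and descendant. Four facts are used.

- **(F1)** Stores are closed under taking ancestors, and a new entry descends from every entry that its author knows. The first statement follows by induction. For the second, the entries of each author form a chain, and the latest one known is a parent of the new entry or of an earlier entry by the same agent.
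- **(F2)** If another agent holds an acknowledgment issued by $j$ at step $k$, it knows every entry that $j$ knew at the end of step $k$. This holds because whole stores are transmitted.
- **(F3)** Every entry has at most $N$ parents and at most $N$ children.
- **(F4)** For each $k$, at most $N^2$ entries created up to step $k$ have a child created after step $k$. Indeed, a later store is a union of stores from the end of step $k$ and of newer items. Such a parent is thus the latest entry of its author in one of those $N$ stores.

Call a set of agents *blocking* if it meets every quorum. By hypothesis, the union of two disjoint quorums is blocking.

Fix a step $n$. Let $k^*$ be the first step at whose end some entry created after step $n$ is known to all members of a blocking set. This step exists because the entries of roots reach everybody. Let $e$ be such an entry. Call a descendant of $e$, other than $e$, *diluted* if one of its parents is not a descendant of $e$.

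It is shown next that all but finitely many entries descend from $e$, and that at most $5N^4$ of them are diluted.

*Step 1: entries created after step $k^*$.* Suppose that an entry created after step $k^*$ is confirmed. The confirming quorum contains an agent which knew $e$ at step $k^*$. By (F2) and (F1), the author's next entry descends from $e$. Hence at most $N$ entries created after step $k^*$ fail to descend from $e$.

By (F4), at most $N^2+N$ non-descendants have children created after step $k^*$. By (F3), at most $N^3+N^2$ diluted entries are created after that step. At most $N$ are created in step $k^*$ itself.

*Step 2: entries created before step $k^*$.* Split the steps from the creation of $e$ to $k^*-1$ into at most $N$ intervals, on each of which the set $U$ of agents knowing $e$ at the end of the step is constant. Let $I$ be one of these intervals. By (F1), an entry created in $I$ descends from $e$ if and only if its author belongs to $U$.

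Fix $p\notin U$ and $q\in U$. Suppose that $q$ creates in $I$ two entries $g_1$ and $g_2$, in this order, which have parents $f_1$ and $f_2$ created by $p$ in $I$. Since $q$ never reuses a parent, $f_2$ is later than $f_1$. Hence both $f_1$ and $g_1$ are confirmed within $I$, say by the quorums $Q_1$ and $Q_2$.

By the end of $I$, the members of $Q_2$ know $g_1$, and therefore know $e$ and $f_1$. Thus $Q_2\subseteq U$. The members of $Q_1$ acknowledged $f_1$ within $I$. If one of them belonged to $U$, then $p$ would know $e$ within $I$ by (F2). Thus $Q_1\cap U=\emptyset$.

Consequently $Q_1$ and $Q_2$ are disjoint, and the blocking set $Q_1\cup Q_2$ knows $f_1$ before step $k^*$. Since $f_1$ was created after step $n$, this contradicts the definition of $k^*$.

It follows that at most $N^2$ diluted entries created in $I$ have a non-descendant parent created in $I$. By (F3) and (F4), at most $N^3$ have a parent created before $I$. The total number of diluted entries is therefore at most

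$$
N(N^3+N^2)+N^3+N^2+N\le5N^4 .
$$

*Step 3: convergence.* Let $v(f)$ denote the value of an entry $f$, and let $\underline v$ and $\overline v$ be the lower and upper limits of the values. Fix $\epsilon>0$. By (F3), $n$ can be chosen so that all entries created after step $n$, and all their parents, have values in $[\underline v-\epsilon,\overline v+\epsilon]$.

Let $\Phi(f)$ be either $v(f)-\underline v+\epsilon$ or $\overline v+\epsilon-v(f)$. It is nonnegative on these entries, and at each new entry it equals its mean over the parents. Consider the minimum of $\Phi$ over the descendants of $e$ created so far. It starts at $\Phi(e)$, does not decrease at an undiluted entry, and decreases by at most a factor $N$ at a diluted entry. With $\kappa=N^{-5N^4}$, every descendant $f$ therefore satisfies

$$
\Phi(f)\ge\kappa\,\Phi(e).
$$

All but finitely many entries are descendants, and the lower limit of $\Phi$ is $\epsilon$. Hence

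$$
\epsilon\ge\kappa\big(v(e)-\underline v+\epsilon\big),\qquad \epsilon\ge\kappa\big(\overline v+\epsilon-v(e)\big).
$$

Adding these inequalities gives $\overline v-\underline v\le2\epsilon/\kappa$. As $\kappa$ does not depend on $\epsilon$, the values converge. ∎
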